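# The best-branch property of direct search for almost every position of the discontinuities: an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicente and Custódio announced that a directional direct search method (dDSM), applied to a function with two Lipschitz branches, approaches its refined points along the lower branch. Audet, Bouchet and Bourdin refuted this claim and restored it by adding dense sampling to the algorithm. This paper determines when that sampling is generically unnecessary.

The objective selects one of finitely many fixed continuous functions from the signs of finitely many smooth tests. "Almost every" refers to the tests, in the sense of prevalence. Suppose that the selection rule avoids a combinatorial pattern, called a hidden corner. Then any given algorithm, for almost every choice of tests, evaluates all the branches adjacent to each accumulation point of its trial points. A descent method therefore follows the best branch. This covers all rules with two branches and all decision trees that use each test at a single node.

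Conversely, every hidden corner whose dimension does not exceed the number of variables yields a dDSM, with dense refining directions, that fails on a non-negligible set of tests. In the absence of such corners, the paper also gives a finite-budget guarantee that is uniform over all algorithms, and a sharp bound on the share of evaluations spent in each branch by a linearly convergent trial sequence.

## 1 Introduction

Derivative-free optimization addresses problems of the form

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{s.t.}\quad x\in\Omega,$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is known only through evaluations. Conditional statements in the program that computes $f$ often make it discontinuous.

A dDSM maintains an incumbent $x_k$ and a step parameter $\alpha_k$. Each iteration may try finitely many arbitrary points (the **Search** step). If none is accepted, it tries the points $x_k+\alpha_kd$ for $d$ in a positive spanning set (the **Poll** step). If these are also rejected, the iteration fails and $\alpha_k$ is reduced. A *refined point* is a limit of incumbents along failed iterations whose poll steps tend to zero. Its *refining directions* are the limits of the corresponding normalized poll directions.

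The stationarity results of Vicente and Custódio for discontinuous functions [1, Theorems 3.1 and 3.2] require the following hypothesis on the run.

> **Best-branch property at $x_*$.** The incumbents satisfy $\lim_k f(x_k)=f(x_*)$.

For a lower semicontinuous function made of continuous branches, this says that no branch touching $x_*$ is lower there than the one followed by the incumbents. It was claimed in [1, Theorem 4.1 and Corollary 4.1] that the property is automatic for two Lipschitz branches, under a cone condition and a density condition on the refining directions. The case of three or more branches was left open.

Audet, Bouchet and Bourdin [2] disproved the claim with a dDSM that converges to a discontinuity without ever evaluating its lower side. They repaired the algorithm with the revealing poll of [3], and later with a covering step that also ensures local optimality [4]. Both remedies fill a ball of fixed radius $R$ with trial points. As noted in [4], reaching resolution $\varepsilon$ in this way takes at least $(R/\varepsilon)^n$ evaluations. The note [2] closes by asking for hypotheses under which the algorithm can be left unchanged.

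The present work answers this question for discontinuities in general position. In the counterexample of [2], the discontinuity lies exactly at the limit of a sequence that was generated without any information about it. Such coincidences turn out to be negligible for every algorithm, even one with infinitely many accumulation points. The only persistent failure occurs when an algorithm can locate a corner of a branch by observing the boundaries between *other* branches.

Theorem 1 turns this observation into a necessary and sufficient combinatorial condition. The condition always holds for two branches, can fail for three, and holds for decision trees with any number of leaves and one node per test. The positive direction allows any **Search** step. It needs neither dense directions, nor a unique refined point, nor more than continuity of the branches.

Generic guarantees for nonsmooth algorithms, such as those in [5], rely on the finiteness of the set of critical points of a perturbed semialgebraic function. That approach is unavailable here, because the exceptional set must depend on the algorithm (Section 6). The proofs instead freeze all random coefficients but one, as in the isolation lemma [6] and the analysis of loser gaps [7]. The fact that an uncrossed random threshold remains uncertain also underlies the sparse vector technique of differential privacy [8]. The counting in Section 5.2 is of the kind used in [9] for comparison-based methods.

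Section 2 introduces the framework and states Theorem 1. Section 3 constructs a counterexample at every hidden corner, and Section 4 proves that there is no other obstruction. Section 5 treats finite budgets, perturbations of the thresholds alone, and algorithms that disregard the values of worse points.

## 2 Framework and main result

This section describes the objective functions, the algorithms and the meaning of "almost every". The closed ball of radius $R$ centered at $x$ is denoted by $\mathcal B_R(x)$. A ball is *rational* if its center and radius are rational.

### 2.1 Objective functions defined by tests

Let $\Sigma=\{-1,1\}^m$. A *face* of $\Sigma$ is obtained by fixing the coordinates outside a set $J$ of *free directions*, and its dimension is $|J|$. A *$j$-edge* is a face with $J=\{j\}$.

Fix $r\in\{1,2,\dots,\infty\}$. An objective function is specified by:

- a *selection rule* $\Pi:\Sigma\to\{1,\dots,n_B\}$, whose values are called *labels*;
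- continuous *branch functions* $f_1,\dots,f_{n_B}:\mathbb R^n\to\mathbb R\cup\{+\infty\}$;
- *tests* $g=(g_1,\dots,g_m)\in\mathcal G=C^r(\mathbb R^n,\mathbb R^m)$.

The space $\mathcal G$ carries the topology of uniform convergence of the derivatives on compact sets. The sets $\{g_j=0\}$ are called *walls*. For $x\in\mathbb R^n$, define

$$J_g(x)=\{j:g_j(x)=0\},\qquad Q_g(x)=\{\sigma\in\Sigma:\sigma_jg_j(x)\ge0\text{ for all }j\}.$$

Thus $Q_g(x)$ is a face with free directions $J_g(x)$. Branch $i$ and the point $x$ are *adjacent* if $i\in\Pi(Q_g(x))$. The objective function is

$$f_g(x)=\min\{f_i(x):i\in\Pi(Q_g(x))\}.$$

It is lower semicontinuous, since $Q_g(y)\subseteq Q_g(x)$ for all $y$ near $x$. Let $\sigma_g(x)$ be the sign vector of $g(x)$, with zero counted as negative. Away from the walls, $f_g(x)=f_i(x)$ for $i=\Pi(\sigma_g(x))$. A branch with $f_i\equiv+\infty$ models a hidden constraint.

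**Definition 1.** A face $Q$ of positive dimension is a *hidden corner* for a label $i\in\Pi(Q)$ if, for every free direction $j$, some $j$-edge of $Q$ carries two different labels, neither of which is $i$.

The smallest example has $m=2$, with $\Pi(-1,-1)=1$, $\Pi(1,1)=2$, and label $3$ at the other two vertices. Both walls separate branch 2 from branch 3, so their intersection can be located without entering branch 1.

Suppose that a face $Q$ of positive dimension carries the label $i$ and is not a hidden corner for it. Then there are a free direction $j$ and a rule $\Pi'$, not depending on $\sigma_j$, such that

$$\Pi(\sigma)\in\{i,\Pi'(\sigma)\}\quad\text{for all }\sigma\in Q.\tag{1}$$

Indeed, for some $j$, each $j$-edge of $Q$ carries at most one label other than $i$. Let $\Pi'$ equal that label on the edge when it exists, and let $\Pi'=i$ elsewhere.

**Proposition 1.** *A rule has no hidden corner if $n_B=2$, or if it is computed by a binary decision tree that uses each test at a single node.*

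*Proof.* A hidden corner carries at least three labels, which proves the first claim.

For the second, let $Q$ have positive dimension, and consider a leaf with label $i$ that is reached from some vertex of $Q$. If no test on the path to this leaf is free in $Q$, then $\Pi$ is constant on $Q$. Otherwise, let $j$ be the last free test on the path. If the endpoints of a $j$-edge of $Q$ do not visit node $j$, they reach the same leaf. If they do, one of them reaches the chosen leaf, because the remaining tests on its path are fixed in $Q$. Hence direction $j$ violates Definition 1. ∎

Trees suffice to represent the functions of [1, Assumption 4.1] locally, away from the boundaries of their branches. Given a partition $B_1,\dots,B_{n_B}$, choose a smooth $g_j$ that is negative on $\operatorname{int}(B_j)$ and positive outside $\operatorname{cl}(B_j)$. Select the first negative test, and let the $f_i$ be Lipschitz extensions of the pieces.

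### 2.2 Algorithms

An *algorithm* is any map $\mathsf A$ from finite words of labels to $\mathbb R^n$. Its run on $g$ is the sequence of trial points

$$y_1=\mathsf A(\emptyset),\qquad \ell_p=\Pi(\sigma_g(y_p)),\qquad y_{p+1}=\mathsf A(\ell_1,\dots,\ell_p).$$

The set of accumulation points of this sequence is denoted by $\mathcal L$.

A solver that works with function values becomes such a map when it is fed the values $f_{\ell_p}(y_p)$. This reproduces its run on $f_g$ provided that no trial point lies on a wall, which Lemma 2 will ensure. Points discarded because they lie outside a known set $\Omega$ are not listed as trial points.

If the solver has incumbents $x_k$, then $x_k$ is listed again as a trial point at the start of iteration $k$. All accumulation points of the incumbents thus belong to $\mathcal L$. The run is a *descent run* if the values $f_g(x_k)$ are finite and nonincreasing, and their limit $f_*$ satisfies

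$$\liminf_{p\to\infty}f_g(y_p)\ge f_*.\tag{2}$$

This holds for a dDSM that moves to the best acceptable point it has evaluated, provided that the decrease it requires is zero or tends to zero.

The results are written for deterministic algorithms. If $\mathsf A$ depends measurably on an independent random seed, the exceptional sets constructed below are jointly measurable in $g$ and the seed. By Fubini's theorem, the positive results then extend to randomized algorithms, with the asymptotic conclusions holding almost surely.

### 2.3 Statement of the main result

A subset of $\mathcal G$ is *shy*, or Haar null [10, 11], if it lies in a Borel set $N$ for which some random element $\xi$ of $\mathcal G$ satisfies

$$\mathbb P(g^0+\xi\in N)=0\quad\text{for all }g^0\in\mathcal G.\tag{3}$$

Countable unions of shy sets are shy. A property holds for *almost every* $g$ if it holds outside a shy set.

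One explicit perturbation serves for all the positive results. For each rational open ball $U$, fix a smooth function $\psi_U$ that is positive on $U$ and zero elsewhere. Let $e_1,\dots,e_m$ be the canonical basis of $\mathbb R^m$, and enumerate the constant maps $e_j$ and the maps $\psi_Ue_j$ as $v_1,v_2,\dots$. Set

$$\xi=\sum_{a\ge1}\lambda_au_av_a.\tag{4}$$

Here the $u_a$ are independent and uniform on $[-1,1]$. Each $\lambda_a>0$ is small enough that $\lambda_av_a$ and its derivatives up to order $a$ have norm at most $2^{-a}$. The perturbation $\xi$ is smooth and can be made arbitrarily small.

**Theorem 1.** *For a given dimension $n$ and selection rule $\Pi$, the following statements are equivalent.*

1. *The rule $\Pi$ has no hidden corner of dimension at most $n$.*
2. *For every algorithm, almost every $g$ has the following property. For every $x\in\mathcal L$ and every branch $i$ adjacent to $x$, a subsequence of trial points with label $i$ converges to $x$.*
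3. *For all continuous branch functions and every solver, almost every $g$ has the following property. If the run on $f_g$ is a descent run, then the best-branch property holds at every accumulation point of the incumbents.*

*If $\Pi$ has a hidden corner of dimension $q\le n$, then statement 3 fails for Lipschitz branch functions and a mesh-based dDSM whose refining directions are dense along every subsequence of failed iterations. If $q<n$, it fails on a nonempty open subset of $\mathcal G$.*

With Proposition 1, this shows that the limit claimed in [1, Corollary 4.1] is correct for almost every $g$, with no change to the algorithm. It also extends that claim to decision trees with any number of branches.

## 3 A counterexample at every hidden corner

This section proves the last part of Theorem 1, and hence that statement 3 implies statement 1. As in [2], the **Search** step leads the incumbents through local minimizers at which every poll fails. In addition, it must now find an unknown corner without ever evaluating the lowest branch. Throughout the section, $\|\cdot\|$ is the maximum norm and $x^{(j)}$ is the $j$th coordinate of $x$.

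### 3.1 Construction of the objective function

Let $Q$ be a hidden corner of dimension $q\le n$. After renumbering the labels and tests, and changing the signs of some tests, assume that the hidden label is $1$ and that

$$Q=\{\sigma:\sigma_j=1\text{ for all }j>q\},\qquad\Pi(1,\dots,1)=2.$$

For each $j\le q$, fix a $j$-edge $Q_j\subset Q$ that carries two different labels other than $1$. Let $\sigma^j$ be one of its endpoints.

Let $C\subset[0,1]$ be the Smith–Volterra–Cantor set. It is closed and nowhere dense, has measure $\frac12$, contains $0$, and meets every interval $[0,\varepsilon]$ in positive measure. Define

$$h(u)=\operatorname{vol}\big(C\cap[0,\operatorname{dist}(u,C)]\big).$$

The function $h:\mathbb R\to[0,\frac12]$ is $1$-Lipschitz and vanishes exactly on $C$. It is positive and locally constant on the open set $E=\{u:\operatorname{dist}(u,C)\notin C\}$. This set is dense, because $C$ is nowhere dense and the distance is piecewise affine, with slopes $\pm1$, on each component of $\mathbb R\setminus C$. Set

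$$\Omega=[-1,1]^n,\qquad f_i(x)=i+h(x^{(n)}).$$

The integer part of a value of $f_g$ thus identifies the branch that produced it.

Write $\gamma_j(x)=g_j(x)-x^{(j)}$ for $j\le q$. Let $\mathcal O\subset\mathcal G$ be the nonempty open set of tests that satisfy, on $\Omega$,

$$|\gamma_j|<\tfrac1{16}\ \text{ and }\ \|\nabla\gamma_j\|_1<\tfrac1{16}\quad(j\le q),\qquad g_j>0\quad(j>q).$$

For $g\in\mathcal O$, the contraction principle gives a unique $c=c(g)\in\Omega$ with $c^{(j)}=-\gamma_j(c)$ for $j\le q$ and $c^{(j)}=0$ for $j>q$. This point depends continuously on $g$. It satisfies $\|c\|<\frac1{16}$, $Q_g(c)=Q$ and

$$|g_j(y)-(y-c)^{(j)}|\le\tfrac1{16}\|y-c\|\quad\text{for all }y\in\Omega\text{ and }j\le q.\tag{5}$$

### 3.2 Construction of the dDSM instance

Call a point *admissible* if its coordinates are dyadic rationals and its last coordinate lies in $E$. Admissible points are dense in $\mathbb R^n$.

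The algorithm proceeds in stages $s=0,1,\dots$. Stage $s$ uses the radius $\rho_s=2^{-s-4}$ and an estimate $z_s$ of $c$, starting from $z_0=0$. It defines the open boxes

$$Z_0=z_s+{]2\rho_s,3\rho_s[}^{\,n},$$

$$Z_j=\{y:\|y-z_s\|<3\rho_s,\ \ \sigma^j_l(y-z_s)^{(l)}>2\rho_s\text{ for all }l\le q,\ l\ne j\}\qquad(1\le j\le q).$$

The search set $S_s$ consists of one admissible point of $Z_0$ and, for each $j\le q$, a finite list of admissible points of $Z_j$. Along that list, the $j$th coordinate increases from below $z_s^{(j)}-2\rho_s$ to above $z_s^{(j)}+2\rho_s$, by increments of at most $\rho_s/4$.

**Lemma 1.** *Let $g\in\mathcal O$ and suppose that $\|z_s-c\|\le\rho_s$. Then the boxes lie in $\Omega$, within distance $4\rho_s$ of $c$. On them $f_g\ge f_2$, with equality on $Z_0$. Moreover, the values of $f_g$ on $S_s$ determine a point $z_{s+1}$ with $\|z_{s+1}-c\|\le\rho_{s+1}$.*

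*Proof.* The first claim follows from the triangle inequality. The error in (5) is therefore at most $\rho_s/4$ on the boxes. Hence all tests are positive on $Z_0$, and $Q_g(y)\subseteq Q_j$ for $y\in Z_j$. This proves the second claim.

For $y\in Z_j$, the integer part of $f_g(y)$ identifies an endpoint of $Q_j$ that belongs to $Q_g(y)$. It thus gives a sign $\delta(y)$ with $\delta(y)g_j(y)\ge0$. By (5),

$$\delta(y)(y-c)^{(j)}\ge-\rho_s/4.$$

The sign is consequently $-1$ at the first point of the list and $+1$ at the last. Take consecutive points $y,y'$ with signs $-1,+1$. Then $(y-c)^{(j)}\le\rho_s/4$ and $(y'-c)^{(j)}\ge-\rho_s/4$, so $|(y-c)^{(j)}|\le\rho_s/2$. Set $z_{s+1}^{(j)}=y^{(j)}$ for $j\le q$, and $z_{s+1}^{(j)}=0$ for $j>q$. ∎

The dDSM is an instance of MADS [12] with simple decrease. It keeps an integer $\nu$, which increases by one after each failure and is unchanged otherwise. The step parameter is $4^{-\nu}$, and the poll directions are all the nonzero integer vectors of norm at most $2^\nu$.

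Say that $\nu$ is *large enough* for $y\in S_s$ if $y\in4^{-\nu}\mathbb Z^n$, the ball $\mathcal B_{2^{-\nu}}(y)$ lies in the box from which $y$ was chosen, and $f_2$ is constant on that ball. This holds for all large $\nu$ and can be checked without knowing $g$.

The starting point is the point of $S_0$ chosen in $Z_0$, and the initial $\nu$ is large enough for it. Stage $s$ first performs one or more iterations with an empty **Search** step, until $\nu$ is large enough for all points of $S_s$. It then performs one iteration that evaluates $S_s$ and accepts its best point if this improves the incumbent. On problems whose values contradict this description, the **Search** step is abandoned.

### 3.3 Failure of the best-branch property

**Proposition 2.** *Let $F=\{g\in\mathcal O:c(g)^{(n)}\in C\}$. For every $g\in F$, the above dDSM produces a descent run whose trial points converge to $c$, with*

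$$\lim_k f_g(x_k)=2\qquad\text{and}\qquad f_g(c)=1.$$

*The refining directions are dense along every subsequence of failed iterations. The set $F$ is not shy, and it equals $\mathcal O$ when $q<n$.*

*Proof.* By induction, Lemma 1 applies at every stage and every poll fails. Indeed, the incumbent is a search point with value less than $3$, so $f_g(x_k)=f_2(x_k)$. Since $\nu$ is large enough for it, every poll point $y$ satisfies $f_g(y)\ge f_2(y)=f_2(x_k)$. Each stage therefore ends, and $\nu\to\infty$. The normalized poll sets converge to the unit sphere, which gives the density claim.

The points chosen in the boxes $Z_0$ tend to $c$, so their values tend to $2+h(c^{(n)})=2$. Every incumbent is admissible, so its value exceeds $2$. The incumbent must therefore change infinitely often, each time to a point of the current $S_s$. It follows that all trial points converge to $c$ and that $f_g(x_k)\to2$. All trial values are at least $2$, so (2) holds. Finally, $1\in\Pi(Q_g(c))$ gives $f_g(c)=1$.

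If $q<n$, then $c^{(n)}=0\in C$ and $F=\mathcal O$. A nonempty open set is not shy, since countably many of its translates cover $\mathcal G$.

Suppose now that $q=n$, and let $\mathcal O'\subset\mathcal O$ be defined by the stronger bounds $|\gamma_j|<\frac1{64}$. Take $g\in\mathcal O'$ and $x\in[0,\frac1{64}]^n$ with $x^{(n)}\in C$. If $t_j=g_j(x)$ for $j\le n$ and $t_j\le0$ for $j>n$, then $g-t\in\mathcal O$ and $c(g-t)=x$. These points $x$ form a set of positive measure, and $(g_1,\dots,g_n)$ is bi-Lipschitz on $\Omega$. Hence $\{t\in\mathbb R^m:g-t\in F\}$ has positive measure.

For any random element $\zeta$ of $\mathcal G$, some $g^0$ satisfies $\mathbb P(g^0+\zeta\in\mathcal O')>0$. Fubini's theorem then provides a vector $t$ with $\mathbb P(g^0-t+\zeta\in F)>0$. Thus $F$ is not shy. ∎

Near $c$, a $C^1$ change of variables turns the branches into unions of orthants. The failure therefore does not come from irregular boundaries.

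## 4 Analysis in the absence of hidden corners

This section proves that statement 1 of Theorem 1 implies statements 2 and 3. Fix an algorithm. The argument compares its run with modified runs in which one test is never consulted inside a ball.

### 4.1 Replays of a run

**Lemma 2.** *For almost every $g$, no point in the range of $\mathsf A$ lies on a wall, and no point of $\mathbb R^n$ lies on more than $n$ walls. For each fixed $g$, the same holds for $g-t$, for Lebesgue-almost every $t\in\mathbb R^m$.*

*Proof.* The range of $\mathsf A$ is countable, and the image of $\mathbb R^n$ under a $C^1$ map into $\mathbb R^{n+1}$ has measure zero. This proves the second statement. The exceptional tests form a countable union of closed sets. Since the constant maps appear in (4), Fubini's theorem gives (3) for this union. ∎

Let $w$ be a finite word of labels, $U$ a rational open ball, and $\Pi'$ a rule that does not depend on $\sigma_j$. The *replay* $(w,U,\Pi')$ runs the algorithm with modified answers. The first answers are the letters of $w$. Afterwards, a trial point $y$ receives $\Pi'(\sigma_g(y))$ if $y\in U$, and $\Pi(\sigma_g(y))$ otherwise. By construction,

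$$\text{the replay is unchanged when a multiple of }\psi_Ue_j\text{ is added to }g.\tag{6}$$

Test $j$ is *idle at* $z$ if some such replay, with $z\in U$, has the same trial points as the true run.

An accumulation point can lie on the wall of an idle test without any coincidence, since $\mathcal L$ may be a curve that crosses this wall. The next lemma avoids this difficulty by selecting a suitable accumulation point.

**Lemma 3.** *For almost every $g$, the following holds for every label $i$ and every open set $W$. If $\mathcal L\cap W$ contains a point adjacent to $i$, then it contains a point $z$ adjacent to $i$ at which no test of $J_g(z)$ is idle.*

*Proof.* First, construct the exceptional set. Consider a tuple $\mathbf a=(j,w,U,\Pi',V,I,\delta)$, where $j,w,U,\Pi'$ are as above, $V\subset U$ is a closed rational ball, $I$ is a set of tests not containing $j$, and $\delta\in\{-1,1\}$. There are countably many such tuples. Let $(\tilde y_p)$ be the trial points of the replay and $\tilde{\mathcal L}$ their set of accumulation points. Define

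$$K_{\mathbf a}(g)=\{x\in\tilde{\mathcal L}\cap V:g_l(x)=0\text{ for all }l\in I\},$$

$$N_{\mathbf a}=\Big\{g:K_{\mathbf a}(g)\ne\emptyset\ \text{ and }\max_{K_{\mathbf a}(g)}\delta g_j=0\Big\}.$$

The set $N_{\mathbf a}$ is Borel. Indeed, each $\tilde y_p$ is a Borel function of $g$ with finitely many values, and the compact set $K_{\mathbf a}(g)$ contains a point with $\delta g_j\ge b$ if and only if

$$\liminf_{p\to\infty}\Big[\operatorname{dist}(\tilde y_p,V)+\sum_{l\in I}|g_l(\tilde y_p)|+\max\{0,b-\delta g_j(\tilde y_p)\}\Big]=0.$$

By (6), the set $K_{\mathbf a}$ is constant along each line $\{g+u\psi_Ue_j:u\in\mathbb R\}$. When it is nonempty, the maximum of $\delta(g_j+u\psi_U)$ over it is strictly monotone in $u$, because $\min_V\psi_U>0$. Each such line therefore meets $N_{\mathbf a}$ at most once. Conditioning on all the other coefficients in (4) gives (3) for $N_{\mathbf a}$, and hence for the union of these sets.

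Second, let $g$ lie outside this union. Among the points of $\mathcal L\cap W$ adjacent to $i$, choose $z$ with $|J_g(z)|$ minimal. Pick $\tau\in Q_g(z)$ with $\Pi(\tau)=i$.

Suppose that some $j\in J_g(z)$ is idle at $z$, through a replay $(w,U,\Pi')$. Take a closed rational ball $V\subset U\cap W$ that contains $z$ and on which no test outside $J_g(z)$ vanishes. Complete the tuple with $I=J_g(z)\setminus\{j\}$ and $\delta=\tau_j$.

Then $\tilde{\mathcal L}=\mathcal L$, $z\in K_{\mathbf a}(g)$ and $g_j(z)=0$. Since $g\notin N_{\mathbf a}$, some $z'\in K_{\mathbf a}(g)$ satisfies $\tau_jg_j(z')>0$. At $z'$, the tests of $I$ vanish and the tests outside $J_g(z)$ have the same signs as at $z$. Hence $\tau\in Q_g(z')$ and $J_g(z')=I$. Thus $z'\in\mathcal L\cap W$ is adjacent to $i$ and lies on fewer walls than $z$, a contradiction. ∎

### 4.2 Proof of Theorem 1

*Statement 1 implies statement 2.* Let $g$ satisfy Lemmas 2 and 3. Suppose that $x\in\mathcal L$ is adjacent to $i$, but that no subsequence with label $i$ converges to $x$. Then there are an open neighborhood $W$ of $x$ and an index $p_0$ such that $\ell_p\ne i$ whenever $p>p_0$ and $y_p\in W$.

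Let $z$ be given by Lemma 3, and set $Q=Q_g(z)$. Choose a rational open ball $U\subset W$ that contains $z$ and on which $Q_g(\cdot)\subseteq Q$. Infinitely many terms of the trial sequence lie in $U$, so $Q$ carries a label other than $i$. Its dimension is therefore positive, and it is at most $n$ by Lemma 2.

Since $Q$ is not a hidden corner, there are $j\in J_g(z)$ and $\Pi'$ satisfying (1). For $p>p_0$ and $y_p\in U$, the label $\ell_p$ is not $i$, so it equals $\Pi'(\sigma_g(y_p))$. The replay with $w=(\ell_1,\dots,\ell_{p_0})$ thus reproduces the run. Hence $j$ is idle at $z$, contrary to the choice of $z$.

*Statement 2 implies statement 3.* Let $g$ satisfy statement 2 and Lemma 2, and let $x_*$ be an accumulation point of the incumbents of a descent run. For each branch $i$ adjacent to $x_*$, take a subsequence with label $i$ that converges to $x_*$. Its points lie on no wall, so continuity and (2) give

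$$f_i(x_*)=\lim f_i(y_p)=\lim f_g(y_p)\ge f_*$$

along this subsequence. Hence $f_g(x_*)\ge f_*$. Lower semicontinuity gives the reverse inequality.

Proposition 2 supplies the remaining assertions. ∎

## 5 Three complements

This section shows that the criterion also has consequences after finitely many evaluations, and when only the thresholds of the tests are perturbed. It then identifies a class of problems whose hidden corners are harmless for methods that disregard the values of worse points.

### 5.1 A guarantee that is uniform over algorithms and budgets

Here the algorithm may stop, depending on the labels it has received, and return one of its trial points $\hat x$.

**Theorem 2.** *Assume that $\Pi$ has no hidden corner of dimension at most $n$. Let $g=g^0+\xi$, with $g^0\in\mathcal G$ and $\xi$ given by (4). For every compact set $X$ and all $R,\beta>0$, there is an $\varepsilon\in{]0,R]}$, independent of the algorithm and of its budget, for which the following event has probability at most $\beta$:*

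*the algorithm returns a point $\hat x\in X$, and some branch adjacent to a point of $\mathcal B_\varepsilon(\hat x)$ has not been evaluated in $\mathcal B_R(\hat x)$.*

*Proof.* The tests have a deterministic Lipschitz constant $\Lambda$ on a ball containing $X+\mathcal B_R(0)$. By Lemma 2 and compactness, there is an $R_0\in{]0,R]}$ such that, with probability at least $1-\beta/2$, no ball of radius $R_0$ centered in $X$ meets more than $n$ walls.

Define radii $R_1,\dots,R_{n+1}$ recursively. Given $R_s$, cover $X$ by finitely many closed balls $V$, each contained in a rational open ball $U$ of diameter less than $R_s$. Consider such a pair, a test $j$, and a rule $\Pi'$ that does not depend on $\sigma_j$. Let $\tilde x$ be the output of the replay $(\emptyset,U,\Pi')$, if it stops. By (6), $\tilde x$ does not depend on the coefficient of $v_a=\psi_Ue_j$. Therefore

$$\mathbb P\big(\tilde x\in V,\ |g_j(\tilde x)|\le\Lambda R_{s+1}\big)\le\frac{\Lambda R_{s+1}}{\lambda_a\min_V\psi_U}.\tag{7}$$

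Choose $R_{s+1}\in{]0,R_s]}$ so that these finitely many bounds sum to at most $\beta/(2n+2)$. Set $\varepsilon=R_{n+1}$. None of these choices involves the algorithm.

Suppose that the event in the statement occurs for a branch $i$, and that $\mathcal B_{R_0}(\hat x)$ meets at most $n$ walls. Let $J_s$ index the walls that meet $\mathcal B_{R_s}(\hat x)$. These sets are nested, so $J_s=J_{s+1}$ for some $s\le n$.

The other tests have constant signs on $\mathcal B_{R_s}(\hat x)$, and these signs define a face $Q$ with free directions $J_s$. This face carries both $i$ and the label of $\hat x$, which differs from $i$. Take $j$ and $\Pi'$ from (1), and a pair $V\subset U$ from the $s$th cover with $\hat x\in V$.

No trial point in $U$ has label $i$, so the run coincides with the replay and $\hat x=\tilde x$. Since $j\in J_{s+1}$, one also has $|g_j(\hat x)|\le\Lambda R_{s+1}$. One of the events in (7) therefore occurs, and their total probability is at most $\beta/2$. ∎

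In particular, suppose that the branch functions are $M$-Lipschitz and that the algorithm returns its best trial point, which lies in $X$. Then, with probability at least $1-\beta$,

$$f_g\ge f_g(\hat x)-2MR\quad\text{on }\mathcal B_\varepsilon(\hat x),$$

whatever the size of the jumps.

### 5.2 Perturbation of the thresholds alone

When the trial points converge, it suffices to shift each test by a constant. The number of visits to each branch can then be bounded below. Let $b_i(p)$ count the occurrences of $i$ among $\ell_1,\dots,\ell_p$.

**Theorem 3.** *Assume that $\Pi$ has no hidden corner of dimension at most $n$. Fix $g\in\mathcal G$ and an algorithm. For Lebesgue-almost every $t\in\mathbb R^m$, the run on $g-t$ has the following property. If $y_p\to x_*$ and branch $i$ is adjacent to $x_*$, then $b_i(p)\to\infty$. If moreover $x_*$ lies on a wall, then*

$$\|y_{p+1}-x_*\|\ge p^{-3}\binom{p}{b_i(p)}^{-1}\quad\text{for all large }p.\tag{8}$$

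*In particular, a descent run with convergent trial points has the best-branch property.*

*Proof.* Fix $i$, $j$, a word $w$, a rule $\Pi'$ that does not depend on $\sigma_j$, and all the thresholds except $t_j$. For a set $S$ of indices, run the algorithm with the following answers. The first ones are the letters of $w$. The later ones are $i$ at the indices in $S$, and are given by $\Pi'$ otherwise. The resulting points $y_p^S$ do not depend on $t_j$.

Exclude $t_j=\lim_pg_j(y_p^\emptyset)$, if this limit exists. Next, the values $t_j$ that satisfy

$$|g_j(y^S_{p+1})-t_j|\le p^{-5/2}\binom{p}{|S|}^{-1}\quad\text{for some }S\subseteq\{1,\dots,p\}\tag{9}$$

form a set of measure at most $2(p+1)p^{-5/2}$. Exclude those for which (9) holds infinitely often. By the Borel–Cantelli lemma and Fubini's theorem, these exclusions remove a null set of vectors $t$. Take the union over the countably many choices of $(i,j,w,\Pi')$, and add the null set of Lemma 2.

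Let $t$ lie outside this union, and suppose that $y_p\to x_*$. If $x_*$ lies on no wall, all late labels equal $i$. Otherwise, apply (1) to $Q=Q_{g-t}(x_*)$. All late sign vectors lie in $Q$, so the true run is one of the above runs, with $w$ a long enough prefix and $S=\{p:\ell_p=i\}$. Moreover, $g_j(x_*)=t_j$.

If $S$ were finite, a longer prefix would give $y_p=y_p^\emptyset$ for all $p$, which has been excluded. Hence $b_i(p)\to\infty$. The failure of (9) for large $p$, together with the local Lipschitz continuity of $g_j$, gives (8). The last assertion follows as in Section 4.2. ∎

Let $H(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$ and $\kappa=\limsup_p\|y_p-x_*\|^{1/p}$. Since $\binom pb\le e^{pH(b/p)}$, inequality (8) yields

$$\liminf_{p\to\infty}H\big(b_i(p)/p\big)\ge\ln(1/\kappa).\tag{10}$$

For almost every $t$, linear convergence to a wall thus requires a positive share of all evaluations in every adjacent branch, including one where the simulation fails.

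The bound (10) is sharp. Take $n=m=1$, two labels and the test $x-t$, with $t$ uniform on $[0,1]$. Always cut the current bracket at the fraction $\theta$ of its length. The labels are then independent, with probabilities $\theta$ and $1-\theta$. The bracket almost surely has length $e^{-pH(\theta)+o(p)}$, so equality holds in (10).

For convex branches, Theorem 3 also gives the local optimality that [4] obtains by covering.

**Corollary 1.** *Let $\Omega=\mathbb R^n$. Consider a decision tree with one node per test and one label per leaf, affine tests $g$, and finite convex branch functions. Fix a dDSM whose required poll decrease is $o(\Delta)$ for steps of length $\Delta\to0$. For almost every $t$, the following holds. If its run on $f_{g-t}$ is a descent run, its trial points converge to a refined point $x_*$ with dense refining directions, and the branches adjacent to $x_*$ have distinct values there, then $x_*$ is a local minimizer.*

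*Proof.* By Theorem 3, $f_*=f_i(x_*)$ for the lowest adjacent branch $i$. The points adjacent to $i$ form a polyhedron $P$, on which $f_{g-t}\le f_i$. The late incumbents have label $i$ and lie on no wall, so they are interior to $P$.

If $x_*$ did not minimize $f_i$ on $P$, then $P$ would contain a closed ball on which $f_i<f_*$. By density, a poll ray would meet this ball at infinitely many failed iterations. By convexity, the poll points on these rays would eventually lie in $P$ and give a decrease proportional to the step length, so they would be accepted. This contradiction shows that $x_*$ minimizes $f_i$ on $P$. The other adjacent branches are strictly higher near $x_*$. ∎

### 5.3 Methods that disregard the values of worse points

Call a solver *censored* if a value $f(y)$ obtained at iteration $k$ influences it only through $\min\{f(y),f(x_k)\}$. A dDSM whose trial points depend only on its past incumbents, successes and failures is censored.

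Consider finitely many decision trees with real numbers at their leaves, in which each test is used at a single node of a single tree. A label is a tuple of leaves, one per tree. Its branch function is a common continuous function $f_0:\mathbb R^n\to\mathbb R$ plus the sum of the leaf values. Additive penalties are the case of trees with one node.

**Theorem 4.** *For such a sum of trees, assume that distinct labels have distinct sums of leaf values. Then, for every censored solver and almost every $g$, a descent run has the best-branch property at every accumulation point of its incumbents.*

*Proof.* Let $g$ satisfy Lemmas 2 and 3. Suppose that $f_i(x_*)<f_*$ for a branch $i$ adjacent to an accumulation point $x_*$. Apply Lemma 3 with $W=\{f_i<f_*\}$, and set $Q=Q_g(z)$. Call a label $l$ *low*, *level* or *high* according as $f_l(z)$ is less than, equal to or greater than $f_*$. The label $i$ is low, and at most one label is level.

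Take a small rational ball $U$ around $z$. By (2), the late trial points in $U$ do not have low labels, so $Q$ has positive dimension. By censoring, exchanging two high labels at these points has no effect on the run.

Suppose that, for some free direction $j$, no $j$-edge of $Q$ joins the level label to a high one. On each $j$-edge of $Q$, let $\Pi'$ equal one of its labels that is not low, if there is one. Let $\Pi'=i$ elsewhere. With a long enough prefix, the replay in $U$ only exchanges high labels. Then $j$ is idle at $z$, a contradiction.

Every free direction therefore has an edge that joins the level label to a high one. Hence every free test lies on the path to the level label's leaf in its tree. It follows that this label is carried by a single vertex $\omega\in Q$, and that all the neighbors of $\omega$ in $Q$ are high.

Now take $\tau\in Q$ and one of the trees. Either $\tau$ reaches the same leaf as $\omega$, or it leaves the path of $\omega$ at a free test $j$. In the second case it meets only fixed tests afterwards. It thus reaches the same leaf as the neighbor of $\omega$ in direction $j$, and this leaf has a larger value. Summing over the trees shows that no label of $Q$ is low, which contradicts $i\in\Pi(Q)$. ∎

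Censoring cannot be omitted when $n\ge2$. Two one-node trees with leaf values $\{1,2\}$ and $\{0,2\}$ produce the sums $1,2,3,4$ and form a hidden corner. With $f_0(x)=h(x^{(n)})$, this is an instance of Section 3.

## 6 Discussion

This work identifies the selection rules for which every descent method has the best-branch property for almost every position of the discontinuities. The two-branch counterexample of [2] is exceptional in this sense. With three branches and at least three variables, counterexamples can fill an open set.

The exceptional set must depend on the algorithm. Take $n=m=1$, the test $x-t$, and the branch functions $f_1,f_2$ of Section 3 to the left and right of $t$. A **Search** step that knows $t\in C$ can approach it from the right through admissible points. The thresholds that defeat *some* dDSM therefore have positive measure, although those that defeat a *given* dDSM with convergent trial points form a null set.

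The results have three limitations. The branch functions stay fixed while the tests move, so continuous kinks, and function values that disclose the tests, are not covered. The points that visit each branch are trial points, and need not be poll points of a prescribed refining subsequence as in the wording of [1, Theorem 4.1]. Finally, the best-branch property alone does not imply local optimality, which the covering step of [4] provides under much weaker assumptions than Corollary 1.

Two questions remain open. The first is the best radius $\varepsilon$ in Theorem 2, in terms of the number of walls and the regularity of the perturbation. The second is whether the walls observed during a run can be used to confine revealing evaluations to hidden corners.

## References

[1] L. N. Vicente and A. L. Custódio. Analysis of direct searches for discontinuous functions. *Mathematical Programming*, 133:299–325, 2012.

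[2] C. Audet, P.-Y. Bouchet and L. Bourdin. Erratum, counterexample and an additional revealing poll step for a result of "Analysis of direct searches for discontinuous functions". arXiv:2211.09947, 2022.

[3] C. Audet, A. Batailly and S. Kojtych. Escaping unknown discontinuous regions in blackbox optimization. *SIAM Journal on Optimization*, 32, 2022.

[4] C. Audet, P.-Y. Bouchet and L. Bourdin. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097, 2024.

[5] D. Davis, D. Drusvyatskiy and L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832, 2021.

[6] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[7] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

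[8] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9:211–407, 2014.

[9] O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. In *Parallel Problem Solving from Nature IX*, 2006.

[10] J. P. R. Christensen. On sets of Haar measure zero in abelian Polish groups. *Israel Journal of Mathematics*, 13:255–260, 1972.

[11] B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27:217–238, 1992.

[12] C. Audet and J. E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17:188–217, 2006.
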